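# Gate sets in quantum inductive inference by finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Bonner [R. Freivalds, R.F. Bonner, Quantum inductive inference by finite automata, Theoretical Computer Science 397 (2008) 70–76] built, from plane rotations and permutations, a quantum finite automaton that learns a class of recursive functions beyond the reach of probabilistic automata. We ask how the power of such a learner depends on the gates it is built from, and we answer for all finite gate sets with algebraic entries. Let $S(G)$ be the set of absolute values, $p$-adic or archimedean, under which a gate set $G$ generates unbounded groups. If $S(G)\subseteq S(H)$, every learner over $G$ can be simulated over $H$ with arbitrarily small error, uniformly on all inputs. Otherwise, some class is learnable with probability 1 over $G$, and with no positive probability over $H$. In particular, no gate set is universal, and algebraic amplitudes are stronger than rational ones. The simulation rests on a synthesis theorem: with catalysts, every such gate set exactly implements a whole congruence subgroup of the unitary group over its ring of entries.

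*Keywords:* Inductive inference; Quantum finite automata; Gate sets; Exact synthesis

## 1. Introduction

In the theory of inductive inference founded by Gold [16], a machine receives the values $f(0),f(1),\ldots$ of a total recursive function and tries to name a program for it. Programs are natural numbers, and $\phi_r$ is the function computed by program $r$ in a fixed acceptable system [24]. In *finite* learning the machine may answer only once. It *learns a class $U$ with probability $p$* if, on each $f\in U$, it outputs a program for $f$ with probability at least $p$.

Learners with bounded memory were studied in Freivalds and Smith [12] and in Freivalds, Kinber and Smith [11]. Freivalds and Bonner [10] took the memory to be that of a quantum finite automaton. For each $\epsilon\in(0,1)$ they gave a class $V_\epsilon$ which a quantum automaton learns with probability $1-\epsilon/2$, while probabilistic automata cannot exceed $\frac12$. Their transition matrices are assembled, by direct sums and permutations, from rotations through the angles $\pi/4$ and $1$. They remark that any angle incommensurable with $\pi$ would also give an advantage.

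Would it be the *same* advantage? More generally, when can a learner built from one set of gates be rebuilt from another?

For bounded-error polynomial time the choice hardly matters: Adleman, DeMarrais and Huang [1] showed that a few rational amplitudes do the work of all algebraic ones. But a finite automaton applies one fixed circuit an unbounded number of times, so that errors of approximation may accumulate without limit. We show that the choice of gates then matters greatly, and that one arithmetic invariant describes its effect completely (Theorem 6.2). We know of no earlier classification of this kind for quantum automata.

Sections 2 and 3 describe the learners and the invariant. Section 4 contains the negative results, and Sections 5 and 6 the positive ones.

## 2. Limited memory quantum learners

As in [10], a learner has a threshold $\nu$, and it sees a value $f(n)$ only through the symbol $\min(f(n),\nu)$. Values of at least $\nu$ are called *large*. The only possible output is the value currently being read, so all the learner decides is when to stop. We may always assume $\nu\ge3$. Functions are written as strings of their values.

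**Definition 2.1.** A *learner* has finitely many control states, one of them initial, and a register $\mathbb C^d$, initially holding the first basis vector $e_1$. At each step it draws a triple $(c',\delta,\Pi)$ from a finitely supported distribution, which depends on the control state and the input symbol. Here $c'$ is the next control state, $\delta$ is a unitary matrix, and $\Pi$ is a diagonal projector. The learner applies $\delta$ and measures $\{\Pi,I-\Pi\}$. On the outcome $\Pi$ it outputs the current value and stops.

The probabilities of the triples may be arbitrary real numbers. The case $d=1$, $\delta=1$ gives the probabilistic learners. The definition covers the automata of Moore and Crutchfield [19] and of Kondacs and Watrous [17]. It also covers those of Nayak [20], since a measurement with forgotten outcome amounts to a random choice of signs.

Our negative results hold for machines that may, in addition, reset their registers and react to intermediate measurements. An *elementary step* is a finite family of matrices $E_j,E'_j$ with $\sum E_j^*E_j+\sum E_j'^*E'_j=I$. Its *continuing map* is $\rho\mapsto\sum E_j\rho E_j^*$. A *general learner* starts in an arbitrary density matrix. On the symbol $a$ it applies a map $\Phi_a$, which is a convex combination of finitely many continuing maps, with arbitrary real weights. The trace lost is the probability of stopping. The entries of the $E_j$ and $E'_j$ are the *amplitudes* of the general learner.

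A learner in the sense of Definition 2.1 is a general learner whose nonzero amplitudes are entries of its matrices $\delta$. To see this, draw a triple for each control state $c$, and take $E_c=|c'\rangle\langle c|\otimes(I-\Pi)\delta$ and $E'_c=|c'\rangle\langle c|\otimes\Pi\delta$.

Since [10], quantum automata have been separated from probabilistic ones on promise problems by Rashid and Yakaryılmaz [23], by Zheng et al. [28], and, with one input letter and any irrational rotation, by Gainutdinova and Yakaryılmaz [13]. These separations exclude classical success probabilities above $\frac12$. Theorem 4.2 below excludes every positive probability, and it applies to quantum competitors of any size.

## 3. Gate sets and their places

**Definition 3.1.** A *gate set* is a finite set $H$ of unitary matrices with algebraic entries, in which some entry has modulus strictly between 0 and 1. The *$H$-circuits* form the least family of matrices that contains $H$ and all signed permutation matrices, and is closed under products, inverses and direct sums. An *$H$-learner* is a learner all of whose matrices $\delta$ are $H$-circuits.

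The condition on the moduli only excludes gates that create no superpositions. Classical reversible operations and controlled gates come for free, as in the construction of [10]. Circuits are closed under tensor products, because $W\otimes I$ and $I\otimes W$ are direct sums of copies of $W$, up to a permutation of the basis.

Write $U\in QLFIN_H\langle p\rangle$ if some $H$-learner learns $U$ with probability $p$. Write $G\preceq H$ if
$$QLFIN_G\langle p\rangle\subseteq QLFIN_H\langle p'\rangle\qquad\text{whenever }0<p'<p\le1,$$
and call $G$ and $H$ *equivalent* if also $H\preceq G$.

A *place* $v$ of the field $\overline{\mathbb Q}\subset\mathbb C$ of algebraic numbers is an absolute value of one of two kinds. A *finite* place extends the $\ell$-adic absolute value for a prime $\ell$, and is said to lie above $\ell$. An *archimedean* place has the form $|x|_v=|\sigma x|$ for a field embedding $\sigma:\overline{\mathbb Q}\to\mathbb C$. See Neukirch [21] for the number theory we use.

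**Definition 3.2.** An algebraic number $x$ is *tame* at a finite place $v$ if $|x|_v\le1$ and $|\bar x|_v\le1$. It is tame at the place of an embedding $\sigma$ if $\sigma(\bar x)=\overline{\sigma(x)}$. The set $S(H)$ of *wild places* of $H$ consists of the places at which some entry of some gate is not tame.

The numbers tame at $v$ form a ring closed under conjugation. Hence the entries of all $H$-circuits are tame outside $S(H)$. The entries of a unitary matrix $h$ are tame at $\sigma$ exactly when $\sigma(h)$ is unitary. Thus $S(H)$ records the denominators of the gates and their non-unitary Galois conjugates.

Changing the absolute value so as to move an eigenvalue off the unit circle is a device familiar from Tits [26]. We need it in the following form.

**Lemma 3.1.** *If $v\in S(H)$, then some $H$-circuit has an eigenvalue $\lambda$ with $|\lambda|_v>1$, and some $H$-circuit has an entry $b$ with $|b|_v>1$.*

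**Proof.** Suppose all eigenvalues of all circuits satisfy $|\lambda|_v\le1$. Let $W$ be a circuit of size $n$. The product of $W\oplus1$ and the transposition of $j$ and $n+1$ has trace $\operatorname{tr}W-W_{jj}$, and any entry of $W$ can be moved to the diagonal by a permutation. So every entry of $W$ is a difference of traces of circuits of sizes $n$ and $n+1$.

If $v$ is finite, it follows that $|b|_v\le1$ for all entries $b$ of the gates and their adjoints, so $v\notin S(H)$. If $v$ comes from $\sigma$, the images under $\sigma$ of the circuits of size $n$ form a bounded group, which therefore preserves a positive definite Hermitian form. The group contains the signed permutations, so this form is a multiple of the standard one. Again $v\notin S(H)$.

This proves the first claim. The second follows by taking powers. □

We shall often use the linear combinations of unitaries of Childs and Wiebe [8]. After permuting rows and columns, fix a gate $h$ with $0<|h_{11}|<1$, and put
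$$\kappa=|h_{11}|^2,\qquad s=\kappa(1-\kappa).$$
For matrices $W,W'$ of equal size, put
$$\operatorname{mix}(W,W')=(h^*\otimes I)(W\oplus W'\oplus\cdots\oplus W')(h\otimes I).$$
Its top left block is $\kappa W+(1-\kappa)W'$, and it is a circuit if $W$ and $W'$ are.

## 4. Separation of gate sets

We use Kronecker's theorem in the following form. Let $z_1,\ldots,z_n,y_1,\ldots,y_n$ have modulus 1, and suppose that every integer relation $\prod z_j^{a_j}=1$ implies $\prod y_j^{a_j}=1$. Then $(y_j)$ lies in the closure of $\{(z_j^m):m\ge1\}$. We also use the recursion theorem and Smullyan's double recursion theorem [24]. By padding, the programs they provide can be taken arbitrarily large.

In this section matrices carry the trace norm. Continuing maps are completely positive and do not increase the trace, so they are contractions in this norm.

**Lemma 4.1.** *Let $\Phi$ be one of the maps of a general learner with algebraic amplitudes, and let $P(\Phi)$ be the set of its eigenvalues of modulus 1.*

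(a) *There are $C$ and $\theta<1$ such that, for all $n,m\geq 1$,*
$$\|\Phi^{n+m}-\Phi^n\|\le C\Big(\theta^n+\sum_{\mu\in P(\Phi)}|\mu^m-1|\Big).$$

(b) *Every $\mu\in P(\Phi)$ is algebraic, and $|\mu|_v=1$ at every place $v$ at which all the amplitudes are tame.*

**Proof.** The powers of $\Phi$ are bounded, so its Jordan blocks for eigenvalues of modulus 1 are trivial. This gives (a).

For (b), we first remove the real weights. Write $\Phi=\sum w_j\Psi_j$, with continuing maps $\Psi_j$ and all $w_j>0$, and put $T_j=\bar\mu\Psi_j$. Take $X$ of norm 1 with $\Phi X=\mu X$, and let $F$ be the least face of the unit ball containing $X$. It is compact and convex, and $0\notin F$. From $X=\sum w_jT_jX$ we get $T_1X\in F$. The points of the ball that $T_1$ sends into $F$ form a face containing $X$, so $T_1F\subseteq F$. Hence $T_1$ has a fixed point in $F$, and $\mu$ is an eigenvalue of $\Psi_1$. So is $\bar\mu=\mu^{-1}$, since $\Psi_1$ commutes with taking adjoints.

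The matrix of $\Psi_1$ has the form $\sum E_j\otimes\overline{E_j}$, so $\mu$ is algebraic. Let the amplitudes be tame at $v$. If $v$ is finite, this matrix has $v$-integral entries, and hence $v$-integral eigenvalues. If $v$ comes from $\sigma$, the matrices $\sigma(E_j),\sigma(E'_j)$ again form an elementary step, whose continuing map is $\sigma(\Psi_1)$. In both cases $|\mu|_v\le1$ and $|\mu^{-1}|_v\le1$. □

We first apply the lemma to the class $V_\epsilon$ of [10]. Its members are the functions $f=2\alpha rr'2^\infty$, with $r,r'>2$ and $\alpha$ a string of $x$ zeros and $y$ ones, such that either $\cos^2x+\sin^2y<\epsilon$ and $f=\phi_r$, or $\cos^2y+\sin^2x<\epsilon$ and $f=\phi_{r'}$. The transcendental amplitudes used in [10] to learn it cannot be avoided.

**Theorem 4.1.** *No general learner with algebraic amplitudes learns $V_\epsilon$ with probability $p>\frac12$.*

**Proof.** Fix such a learner and $\eta>0$. There are arbitrarily large $x,y$ with $\cos^2x+\sin^2y<\epsilon$. By Lindemann's theorem, no nonzero integer power of $e^i$ is algebraic. Lemma 4.1(b) and Kronecker's theorem therefore give $m$ with $e^{im}$ as close as we like to $i$, and $\mu^m$ as close as we like to 1 for all $\mu\in P(\Phi_0)\cup P(\Phi_1)$.

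We can thus arrange that $\cos^2(y+m)+\sin^2(x+m)<\epsilon$, and, by Lemma 4.1(a), that the states after $20^x1^y$ and $20^{x+m}1^{y+m}$ differ by at most $\eta$. Choose large $r,r'$ with
$$\phi_r=20^x1^yrr'2^\infty,\qquad \phi_{r'}=20^{x+m}1^{y+m}rr'2^\infty.$$
These are distinct members of $V_\epsilon$. If $x$ is large enough, neither is $\phi_0$, $\phi_1$ or $\phi_2$. The learner must therefore stop at $r$ on the first and at $r'$ on the second. From a common state these events are disjoint, so the two probabilities of success add up to at most $1+\eta$. □

For algebraic gates, a wild place takes over the role of Lindemann's theorem. The learner below compares two blocks by opposite rotations, as in Ambainis and Watrous [2].

**Theorem 4.2.** *Let $v\in S(G)$. There is a class $U\in QLFIN_G\langle1\rangle$ which no general learner with algebraic amplitudes tame at $v$ learns with any probability $p>0$.*

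**Proof.** For a circuit with spectral decomposition $\gamma=\sum\lambda P_\lambda$, and for real $t$, put $\gamma^{[t]}=\sum|\lambda|_v^{it}P_\lambda$. By Lemma 3.1 there are a $G$-circuit $\gamma_0$ and a number $t$ with $\gamma_0^{[t]}\ne I$. This unitary matrix has a diagonal entry $z\neq1$, which we may take to be the first. Put $\gamma=\operatorname{mix}(\gamma_0,I)$, using a gate of $G$. Then $\gamma^{[t]}=\operatorname{mix}(\gamma_0^{[t]},I)$, so there is a rational $c$ with
$$|(\gamma^{[t]})_{11}|=|\kappa z+1-\kappa|<c<1.$$

Let $M_0$ apply $\gamma$ on the value 0 and $\gamma^{-1}$ on the value 1, without stopping. On any other value, it only measures $\Pi=I-e_1e_1^*$. Let $U$ be the class of all total recursive functions which $M_0$ learns with probability 1.

Let $M$ be a general learner as in the statement. Consider a relation $\prod\lambda^{a_\lambda}\prod\mu^{b_\mu}=1$ between the eigenvalues $\lambda$ of $\gamma$ and the numbers $\mu\in P(\Phi_0)$. By Lemma 4.1(b), it implies $\prod|\lambda|_v^{a_\lambda}=1$. By Kronecker's theorem, we can therefore bring $\gamma^m$ close to $\gamma^{[t]}$ while bringing all $\mu^m$ close to 1. So for each $j\geq1$ there is a least $m_j\ge1$ with
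$$|(\gamma^{m_j})_{11}|<c,\qquad\sum_{\mu\in P(\Phi_0)}|\mu^{m_j}-1|<2^{-j}.$$
These are decidable conditions on algebraic numbers, so the sequence $(m_j)$ is recursive. By Lemma 4.1(a), the numbers $\epsilon_j=\|\Phi_0^{j+m_j}-\Phi_0^j\|$ have a finite sum.

Let $r_0$ be a program for the empty function, large for both learners. For each $k$, the recursion theorem gives a large program $r$ for the function
$$f_k=\prod_{1\le j<k}\big(0^j1^jr_0\big)\ \prod_{j\ge k}\big(0^{j+m_j}1^jr\big),$$
where products denote concatenation. At the start of each block, the register of $M_0$ holds $e_1$, up to a phase. Hence $M_0$ never stops at $r_0$, and it passes each occurrence of $r$ with conditional probability less than $c^2$. Thus $f_k\in U$.

Let $\pi_j$ be the probability that $M$ stops at the $j$th large value of the input $\prod_{j\ge1}(0^j1^jr_0)$. Then $\sum\pi_j\le1$. The machine $M$ does not distinguish $r$ from $r_0$. Inserting $m_j$ zeros in the $j$th block changes its state by at most $\epsilon_j$. Make these insertions one at a time, up to a finite horizon, and then let the horizon grow. It follows that, on $f_k$, the machine $M$ outputs $r$ with probability at most
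$$\sum_{j\ge k}(\pi_j+\epsilon_j).$$
The $f_k$ are distinct, so for large $k$ the outputs $0$, $1$ and $r_0$ are all wrong. The probability of success on $f_k$ therefore tends to 0. □

## 5. Exact synthesis with catalysts

Fix a gate set $H$. Let $A$ be the ring generated by the entries of its gates and their conjugates, and let $K$ be the field of fractions of $A$. Following Amy et al. [3], we allow a circuit the use of an auxiliary state which it must return unchanged.

**Definition 5.1.** A unitary matrix $g$ is *catalytic* if there are an $H$-circuit $W$ and a unit vector $\chi$, the *catalyst*, such that $W(\chi\otimes\psi)=\chi\otimes g\psi$ for all $\psi$.

**Theorem 5.1.** *There is a positive integer $N$ such that, for every $d$, every unitary matrix in $I+N\,M_d(A)$ is catalytic.*

For particular gate sets the exactly realizable matrices are known: see Giles and Selinger [14] for Clifford+$T$, Amy, Glaudell and Ross [4] for several of its relatives, and [5] for Clifford-cyclotomic circuits. Amy et al. [3] construct catalysts for extensions of rings within totally real and CM fields, where no archimedean place is wild. Theorem 5.1 puts no restriction on the gates.

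The proof uses block encodings, as in Gilyén et al. [15], and the oblivious amplitude amplification of Berry et al. [6]. Rudolph [25] has used such tools exactly for cyclotomic gates. The difficulty here is that the constants they normally require, such as $\frac12$, need not lie in $A$.

In this section a place or embedding is *tame* if it is not in $S(H)$. This depends only on its restriction to $K$, and $K$ has finitely many wild places. The inclusion $K\subset\mathbb C$ is tame. Let $K_\infty$ be the product of the completions of $K$ at its tame archimedean places. It is a product of copies of $\mathbb R$ and $\mathbb C$. For a matrix over $K_\infty$, let $\|X\|$ be the largest operator norm of its components. We need four facts.

(F1) *For every tame $\sigma$ we have $0<\sigma\kappa<1$. Moreover, $S(H)\neq\emptyset$.* Indeed, $\sigma(h)$ is unitary and has the same nonzero positions as $h$. If no place were wild, $\kappa$ would violate the product formula.

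(F2) *Every nonzero ideal of $A$ has finite index and is dense in $K_\infty$.* The ideal contains a positive integer, and $A$ is a torsion-free group of finite rank, so the index is finite. The ideal spans $K_\infty$ over $\mathbb R$, so it comes within a fixed distance of every point. Multiplication by powers of $\kappa$ shrinks this distance to 0.

(F3) *An algebraic number with $|x|_v\le1$ at all tame finite places is integral over $A$.* This is the description of the integral closure as an intersection of valuation rings.

(F4) *For every positive integer $m$ there is a real unit $u$ of $A$ with $u\in1+mA$ and $0<\sigma u<1$ for all tame $\sigma$.* Apply Dirichlet's unit theorem to the set consisting of the archimedean and the wild places of $K$. Since a wild place exists, there is $u_0\in K$ with $\|u_0\|<1$ and $|u_0|_v=1$ at all tame finite places. By (F3), $A'=A[u_0,u_0^{-1}]$ is a finitely generated $A$-module, so $m'A'\subseteq mA$ for some integer $m'>0$. As $A'/m'A'$ is finite, some $j>0$ has $u_0^{\pm j}\in1+m'A'$. Take $u=|u_0|^{2j}$.

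Call a square matrix a *corner* if it is a top left block of a circuit. A corner has entries in $A$ and norm at most 1. Entries of circuits are corners of size 1. The matrices $0$ and $I$ and the matrix units $e_{ij}$ are corners. Corners are closed under negation and tensor products. They are also closed under products: give the two circuits disjoint sets of extra coordinates.

Call $q\in A$ a *weight* if $qX+(1-q)X'$ is a corner for all corners $X,X'$ of equal size. The operation mix shows that $\kappa$ is a weight. Weights are corners. If $q,q'$ are weights, so are $1-q$ and $qq'$, because
$$qq'X+(1-qq')X'=q\big(q'X+(1-q')X'\big)+(1-q)X'.$$
Finally, $s(X+X')=\kappa\cdot(1-\kappa)X+(1-\kappa)\cdot\kappa X'$. By induction,
$$s^r(X_1+\cdots+X_r)\ \text{ is a corner whenever }X_1,\ldots,X_r\text{ are corners}.\tag{1}$$

**Lemma 5.1.** *For every $n$ there is $k_n$ such that $s^{k_n}X$ is a corner for all $X\in M_n(A)$ with $\|X\|\le1$.*

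**Proof.** The ring $A$ is generated by corners. By (1), each $x\in A$ therefore has $s^kx$ a corner for all large $k$. We make $k$ uniform by expanding $x$ in a suitable base.

For each of the $r$ wild places $v$ of $K$, Lemma 3.1 gives a corner $b_v$ with $|b_v|_v>1$. Choose positive integers $a_v$ such that, at each wild place $v'$, the nonzero numbers among the $a_v\log|b_v|_{v'}$ are distinct. At each wild place, one term of the corner $b=s^r\sum_vb_v^{ja_v}$ then dominates the others and tends to infinity with $j$. For large $j$, the number $\beta=\kappa b$ satisfies
$$\|\beta\|<1,\qquad|\beta|_v>1\ \text{ at every wild place }v.\tag{2}$$

By (F2) and compactness, there is a finite set $D\subset A$ with the following property: for each $x\in A$ with $\|x\|\le1$, some $y\in D$ makes $x'=(x-y)/\beta$ an element of $A$ with $\|x'\|\le1$. Iterate this map. At a wild place we have $|x'|_v\le(|x|_v+C)/|\beta|_v$, where $C$ depends only on $D$. So the iterates eventually satisfy bounds independent of $x$ at all wild places. They are bounded by 1 at all other places, and only finitely many elements of $K$ satisfy such bounds. Add those which lie in $A$ to $D$. Now every $x\in A$ with $\|x\|\le1$ is a finite sum $\sum_j\beta^jy_j$ with $y_j\in D$.

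Choose $k$ such that $s^kD$ consists of corners. Then
$$(1-\kappa)s^kx=\sum_j(1-\kappa)\kappa^j\,\big(b^js^ky_j\big)$$
is obtained from corners, starting from 0, by repeated combination with the weight $\kappa$. So $k_1=k+1$ works. By (1), applied to $X=\sum x_{ij}e_{ij}$, so does $k_n=k_1+n^2$. □

**Lemma 5.2.** *The corners of size $n$ are dense in the unit ball of $M_n(K_\infty)$.*

**Proof.** By Lemma 5.1 and (F2), their closure contains a ball about 0. Let $X$ be the corner of $W$, let $P$ project on the first $n$ coordinates, and put $R=2P-I$. The circuit $-WRW^*RW$ has the corner $3X-4XX^*X$. By the singular value decomposition in each component, this continuous function of $X$ maps the ball of radius $\sin\theta$ onto the ball of radius $\sin3\theta$, for $0<\theta\le\pi/6$. Start from $\theta=\pi/(2\cdot3^j)$, with $j$ large, and iterate. □

**Lemma 5.3.** *There is a positive integer $N\in sA$ such that, for every $n$, every $X\in I+N\,M_n(A)$ with $\|X\|<1$ is a corner.*

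**Proof.** Put $k=k_1$, and let $N$ be a positive integer in $s^{k+1}A$. Given $X$, choose $l\geq1$ such that the weight $q=1-s^l$ satisfies $\|X/q\|<1$. Put $m=l+k_n$.

We first match $X/q$ modulo $s^m$. The invertible residues of corners form a subgroup $\Gamma$ of the finite group $GL_n(A/s^mA)$. It contains $qI$ and $(1-s)I$. For $y\in A$, use (F2) to choose $x\equiv(1-s)y\pmod{s^m}$ with $\|x\|\le1$. Then $(1-s)I+s\cdot s^kxe_{ij}$ is a corner, so $\Gamma$ contains $I+s^{k+1}ye_{ij}$. This holds for all $i,j$, including $i=j$. Since $s$ is nilpotent modulo $s^m$, Gaussian elimination shows that these elements generate all residues of $I+s^{k+1}M_n(A)$. Hence there is a corner $C$ with $qC\equiv X\pmod{s^m}$.

Next, take a corner $C'$ close to $X/q$, by Lemma 5.2. The weight
$$t=\big((1-\kappa^j)(1-(1-\kappa)^j)\big)^m$$
lies in $s^mA$ and tends to 1 in $K_\infty$ as $j$ grows. So the corner $X_1=tC'+(1-t)C$ is congruent to $C$ modulo $s^m$, and can be made as close to $X/q$ as we like. We may therefore assume that $Z=(X-qX_1)/s^m$, which lies in $M_n(A)$, has norm at most 1. By Lemma 5.1,
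$$X=qX_1+(1-q)\,s^{k_n}Z$$
is a corner. □

**Proof of Theorem 5.1.** By tensoring catalysts, one sees that the catalytic matrices are closed under products, inverses and direct sums, and that $W$ in Definition 5.1 may be any catalytic matrix. In particular, an eigenvalue of a catalytic matrix is a catalytic matrix of size 1. Roots of unity are catalytic, being eigenvalues of permutations.

Take $N$ from Lemma 5.3. We shall produce $g$ with a reduced amplitude $\alpha$, and then restore the amplitude to 1 using a phase $\lambda$ with $|1-\lambda|=1/\alpha$. This is the phase condition of the single-query search of Chi and Kim [7]. The task is to obtain a matching pair $\alpha,\lambda$ from $H$.

*The amplitude.* Take $u\in1+2N^2A$ from (F4). Choose $n\geq2$ so large that
$$0<(\sigma u)^{-2/n}-1<2\sigma(s)$$
for all tame $\sigma$, and let $D=\operatorname{diag}(u,1,\ldots,1)$ have size $n$. The matrices $I+xe_{ij}$, with $i\ne j$ and $x\in2N^2A$, generate a dense subgroup of $SL_n(K_\infty)$, by (F2). Choose $T$ in this subgroup close to $u^{1/(2n)}D^{-1/2}$, and put
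$$Y=T^*DT,\qquad Z=Y^{-2}-I,\qquad X=I-\frac{Z}{2s}.$$
These matrices are Hermitian. Both $Y$ and $Y^{-1}$ lie in $I+2N^2M_n(A)$. Since $N\in sA$, it follows that $X\in I+N\,M_n(A)$. The matrix $Y$ is close to $u^{1/n}I$, so we may assume that $0<\sigma Y<I$ and $0<\sigma X<I$ for all tame $\sigma$. By Lemma 5.3, $X$ is a corner.

Let $\chi\in\mathbb C^n$ be a unit eigenvector of $Y$, with eigenvalue $\alpha$. Then $Z\chi=z\chi$, where $z=\alpha^{-2}-1\in(0,1)$. Vectors will be padded with zeros as needed.

*The phase.* Let $V$ be a circuit of size $m$ with corner $X$, and put $V'=\operatorname{mix}(V,I)$. Let $P$ project on the first $n$ coordinates, let $P'$ project on the coordinates after the first $m$, and put $Q=V'^*P'V'$. The top left block of size $m$ of $Q$ is
$$I-(\kappa V+(1-\kappa)I)^*(\kappa V+(1-\kappa)I)=s(2I-V-V^*).$$
Its block of size $n$ is therefore $2s(I-X)=Z$. So $P\chi=\chi$ and $PQ\chi=z\chi$.

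Since $0<z<1$, the vectors $\chi$ and $Q\chi$ span a plane. It is invariant under $P$ and $Q$, and on it $\operatorname{tr}P=\operatorname{tr}Q=1$ and $\operatorname{tr}PQ=z$. Take $a=5\pi/12$ and $b=\pi/12$. The matrix $e^{ia(2P-I)}e^{ib(2Q-I)}$ is built from circuits and roots of unity, so it is catalytic. On the plane it has determinant 1 and trace
$$2\cos(a-b)-4z\sin a\sin b=1-z.$$
It therefore has an eigenvalue $\lambda$ with $\lambda+\bar\lambda=1-z$. This number is catalytic, and
$$(\lambda-1)^2\alpha^2=\lambda(\lambda+\bar\lambda-2)\alpha^2=-\lambda.\tag{3}$$

*The amplification.* Let $g\in I+N\,M_d(A)$ be unitary. Then $\sigma g$ is unitary for all tame $\sigma$, so $\|Y\otimes g\|<1$. By Lemma 5.3, $Y\otimes g$ is the corner of a circuit $W$, whose size we may take divisible by $d$. Let $P_0$ project on the first $nd$ coordinates. The matrix $R=I+(\lambda-1)P_0$ is catalytic.

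For $x=\chi\otimes\psi$ and $y=\chi\otimes g\psi$, we have $P_0Wx=\alpha y$ and $P_0W^*y=\alpha x$. Hence $W^*RWx=x+(\lambda-1)\alpha W^*y$, and
$$RW^*RWx=\big(\lambda+(\lambda-1)^2\alpha^2\big)x+(\lambda-1)\alpha W^*y.$$
The first term vanishes by (3). So $WRW^*RWx=\omega y$, where $\omega=(\lambda-1)\alpha$, and $\omega g$ is catalytic. The number $\omega$ does not depend on $g$. The case $g=1$ shows that $\omega$ is catalytic, and therefore so is $g$. □

## 6. Simulation of one gate set by another

**Theorem 6.1.** *Let $S(G)\subseteq S(H)$, let $M$ be a $G$-learner, and let $\epsilon>0$. There is an $H$-learner which, on every input and for every set of times, stops in that set with a probability within $\epsilon$ of that of $M$.*

**Proof.** Keep $A$, $K$, $N$ and the meaning of "tame" from Section 5, and let $\mathbb C^d$ be the register of $M$. Let $B$ be the ring generated over $A$ by the entries of the gates of $G$ and their conjugates, and let $L$ be its field of fractions. The hypothesis has two consequences. By (F3), $B$ is a finitely generated $A$-module. Also, every embedding of $L$ that extends a tame embedding of $K$ commutes with conjugation.

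*Descent from $L$ to $K$.* We use the trace form, a classical means of realizing totally real numbers as eigenvalues of symmetric matrices; compare Krakowski [18]. On the $K$-space $L^d$, consider the Hermitian form $(x,y)=\operatorname{Tr}_{L/K}(x^*y)$. For $x\ne0$ and tame $\sigma$,
$$\sigma\big((x,x)\big)=\sum_\tau\tau(x)^*\tau(x)>0,$$
where $\tau$ runs over the extensions of $\sigma$ to $L$.

Write $K=F(\sqrt{-c})$, where $F=K\cap\mathbb R$ and $0\le c\in F$. A real embedding of $F$ at which $c$ is nonnegative extends to a tame embedding of $K$. By Artin's theorem [22], an element of $F$ that is nonnegative in every ordering with $c\ge0$ has the form $\sum a_i^2+c\sum b_i^2$. Hence $(x,x)$ is a sum of numbers $|a|^2$ with $a\in K$. Applying this to an orthogonal basis, we obtain a $K$-linear isometry $\iota$ of $L^d$ into some $K^n$ with its standard form.

For $X\in M_d(L)$, let $X^\flat\in M_n(K)$ be $\iota X\iota^{-1}$ on the image of $\iota$, and 0 on its orthogonal complement. The map $X\mapsto X^\flat$ is $K$-linear and respects products and adjoints. The $K$-embeddings $\tau:L\to\mathbb C$ identify $L^d\otimes_K\mathbb C$ isometrically with $\bigoplus_\tau\mathbb C^d$, on which $X$ acts as $\bigoplus_\tau\tau(X)$. The summand belonging to the inclusion $L\subset\mathbb C$ gives an isometry
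$$J:\mathbb C^d\to\mathbb C^n\quad\text{with}\quad X^\flat J=JX.$$
For unitary $\delta\in M_d(L)$, the matrix $\tilde\delta=I+(\delta-I)^\flat$ is unitary, and $\tilde\delta J=J\delta$.

*Passage to a congruence subgroup.* Since $M_d(B)$ is a finitely generated $A$-module, there is an integer $m>0$ with $(mM_d(B))^\flat\subseteq N\,M_n(A)$. In the group of $G$-circuits of size $d$, those congruent to $I$ modulo $mB$ form a subgroup $\Delta$ of finite index. For $\delta\in\Delta$ we have $\tilde\delta\in I+N\,M_n(A)$. Choose representatives $t$ of the left cosets of $\Delta$, with $I$ among them. The simulating machine will keep a representative $t$ in its control, and will hold $Jt^{-1}\psi$ in place of the vector $\psi$ of $M$.

*The measurements.* There are finitely many projectors $\Pi_t=(t^{-1}\Pi t)^\flat$, with $\Pi$ used by $M$. Choose an integer $m'>0$ such that all $m'\Pi_t$ lie in $N\,M_n(A)$.

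By (F1) and Lemma 3.1, the $H$-circuits of some size form an infinite group. So there is an $H$-circuit $R_0\ne I$ congruent to $I$ modulo $m'A$. We may assume $(R_0)_{11}\ne1$. Then $\operatorname{mix}(R_0,I)$ is also congruent to $I$, and its top left entry has modulus less than 1. A tensor power gives a circuit $R\equiv I\pmod{m'}$, of some size $k$, whose top left entry $\eta$ is as small as we like. Assume $|\eta|\le\frac12$.

Define a machine $M_1$ with register $\mathbb C^k\otimes\mathbb C^n$ and initial vector $e_1\otimes Je_1$. It runs the control of $M$, and also stores $t$, initially $I$. When the triple $(c',\delta,\Pi)$ is drawn, it replaces $t$ by the representative $t'$ for which $\delta'=t'^{-1}\delta t\in\Delta$. It then applies
$$\big(I+(R-I)\otimes\Pi_{t'}\big)\big(I\otimes\widetilde{\delta'}\big),\tag{4}$$
and stops if the first tensor factor is found outside $e_1$. The matrices (4) are unitary and congruent to $I$ modulo $NA$.

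The machine $M_1$ measures imperfectly, and we must show that the errors do not accumulate. The control evolves independently of the register, so we may fix the whole sequence of pairs $(\delta_j,\Pi_j)$. In the following, $|\cdot|$ denotes Euclidean length. The unnormalized vector of $M$ evolves by
$$y_j=\Pi_j\delta_j\psi_{j-1},\qquad\psi_j=(I-\Pi_j)\delta_j\psi_{j-1},$$
and $M$ stops at time $j$ with probability $|y_j|^2$. The unnormalized vector of $M_1$ is $e_1\otimes Jt^{-1}\psi'_j$, where $\psi'_0=\psi_0$ and
$$y'_j=\Pi_j\delta_j\psi'_{j-1},\qquad\psi'_j=(I-\Pi_j)\delta_j\psi'_{j-1}+\eta y'_j.$$
It stops at time $j$ with probability $(1-|\eta|^2)|y'_j|^2$. In particular, $\sum|y'_j|^2\le\frac43$. By orthogonality,
$$|\psi'_j-\psi_j|^2=|\psi'_{j-1}-\psi_{j-1}|^2-|y'_j-y_j|^2+|\eta|^2|y'_j|^2.$$
Summing gives $\sum|y'_j-y_j|^2\le\frac43|\eta|^2$. By the Cauchy–Schwarz inequality,
$$\sum_j\Big||y_j|^2-(1-|\eta|^2)|y'_j|^2\Big|\le\tfrac2{\sqrt3}\Big(1+\tfrac2{\sqrt3}\Big)|\eta|+\tfrac43|\eta|^2\le4|\eta|.$$
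We take $|\eta|\le\epsilon/8$.

*The catalysts.* By Theorem 5.1, each of the finitely many matrices (4) is catalytic. Adjoin one catalyst for each. The resulting machine has the same stopping probabilities as $M_1$, and it uses only $H$-circuits and diagonal projectors. However, it starts in some unit vector $\xi$ instead of $e_1$.

If $K\subset\mathbb R$, replace $\xi$ by $\operatorname{Re}\xi\oplus\operatorname{Im}\xi$, and replace each circuit and projector by the direct sum of two copies. No probability changes. In either case, the entries of $\xi$ now lie in the closure of $K$ in $\mathbb C$. By Lemma 5.2, some corner has its first column arbitrarily close to $\xi$. The columns of a circuit are unit vectors, so some circuit $W_0$ has $|W_0e_1-(\xi\oplus0)|\le\epsilon/4$. Pad the register, and let a new initial control state apply $W_0$ before the first transition. This approximation is made only once, and it changes every probability by at most $\epsilon/2$. □

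Theorems 4.2 and 6.1 together answer our question.

**Theorem 6.2.** *For all gate sets $G$ and $H$,*
$$G\preceq H\iff S(G)\subseteq S(H).$$
*If the inclusion fails, then some class in $QLFIN_G\langle1\rangle$ lies in $QLFIN_H\langle p\rangle$ for no $p>0$.*

**Corollary 6.1.** *Let $F_n=(e^{2\pi ijk/n}/\sqrt n)_{j,k}$ be the Fourier gate of size $n\ge2$.*

(a) *$\{F_m\}\preceq\{F_n\}$ if and only if every prime factor of $m$ divides $n$.*

(b) *No gate set $H$ satisfies $G\preceq H$ for all $G$.*

(c) *Every gate set learns with probability 1 a class which probabilistic learners learn with no positive probability.*

(d) *If all Galois conjugates of the gates of $G$ are unitary, then $G\preceq H$ for some rational gate set $H$. Otherwise, $G$ learns with probability 1 a class which general learners with rational amplitudes learn with no positive probability.*

(e) *Every gate set is equivalent to a single rotation of the real plane.*

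**Proof.** All Galois conjugates of $F_n$ are unitary, so its wild places are exactly those above the primes dividing $n$. This gives (a). It also gives (b), since the finite wild places of any gate set lie above finitely many primes. Probabilistic learners have amplitudes 0 and 1, so (c) follows from (F1) and Theorem 4.2.

In the first case of (d), all wild places of $G$ lie above the prime factors of some positive integer $m$. Take for $H$ the reflection $I-\frac1{2m}\mathbf 1\mathbf 1^*$, where $\mathbf 1$ is the all-ones vector of length $4m$. In the second case, $G$ has a wild archimedean place. All rational numbers are tame there, and Theorem 4.2 applies.

For (e), take $\beta$ from (2), and consider the rotation with cosine $x=\beta\bar\beta$ and sine $\sqrt{1-x^2}$. At a tame finite place, both of these real numbers are integral. At a tame embedding, $0<\sigma x<1$, so both have real images. The set $S(H)$ is invariant under composition with complex conjugation, so $|x|_v>1$ for all $v\in S(H)$. The wild places of the rotation are therefore exactly those of $H$. □

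For example, Clifford+$T$ is equivalent to the Hadamard gate $F_2$ alone, and the rotation with cosine $\frac35$ is equivalent to $F_5$. The matrix
$$\begin{pmatrix}\tau&\sqrt\tau\\ \sqrt\tau&-\tau\end{pmatrix},\qquad\tau=\frac{\sqrt5-1}2,$$
which describes Fibonacci anyons, has algebraic integer entries and a non-unitary Galois conjugate; see Freedman et al. [9]. All its wild places are archimedean, so it is incomparable with every rational gate set. The first half of (d) is close to a construction of Tupker [27], who replaces gates over a CM field by rational ones in logarithmic space computations. The second half shows that, for finite automata, a restriction of this kind is necessary.

## 7. Conclusions

Gate sets that are interchangeable in polynomial time are far from interchangeable for a learner with finite memory. Their powers are ordered exactly as their sets of wild places are. There is no intermediate case: one gate set either simulates another with arbitrarily small error, or loses all of the success probability on some class. In particular, the advantage over classical learning found in [10] comes in infinitely many incomparable forms, and over the algebraic numbers each of them is realized by one rotation.

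The separations hold against general learners, whereas the simulation is proved for the learners of Definition 2.1. We do not know whether it extends to machines with resets, when the simulating machine must also be built from a prescribed gate set. Nor have we classified transcendental gate sets, which Theorem 4.1 shows to add further power. Finally, we have made no attempt to keep the simulating automaton small, and it would be of interest to know how its least size depends on the two fields involved.
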